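\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Misclassification Rate of Subsampled Graph Convolutional Networks via Bounded Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Zhang, Ma, Zhang and Wang that bounds the misclassification rate of a Graph Convolutional Network (GCN) under edge subsampling. Their proof applies the matrix Bernstein inequality to the random Laplacian. Ours computes one second moment and applies the bounded differences inequality, whose short proof we include. It covers the full range of parameters with the original constants, and it removes the $\log n$ factors from the bound.
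\end{abstract}

\section{Introduction}

Graph Convolutional Networks (GCNs) label the nodes of a graph by combining the features of adjacent nodes~\cite{kipf}. Their predictions can therefore reveal which edges are present. One route to differential privacy (DP) is to run the classifier on many random subgraphs and publish an answer only if the runs largely agree~\cite{thakurta,dwork}. The accuracy of this approach depends on how many labels change when edges are deleted at random.

Zhang, Ma, Zhang and Wang~\cite{zhang} bound this number for a one-layer GCN. Their main result, Theorem~3 of~\cite{zhang}, is proved by passing from the changed labels to the spectral norm of the Laplacian perturbation and then invoking the matrix Bernstein inequality. The standard proof of that inequality rests on Lieb's concavity theorem~\cite{tropp}.

Several related analyses are available. For private spectral clustering, Koskela, Seif and Goldsmith~\cite{koskela} apply a Laplacian perturbation to one fixed vector and control the resulting sum over edges by a vector Bernstein inequality. Moments of the output under random edge sampling have been bounded for graph filters~\cite{isufi} and for GCNs~\cite{gao}. Testa et al.~\cite{testa} combine an expectation bound with a Hoeffding-type tail for the $\ell_2$ change in the output under small perturbations.

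We show that the theorem of~\cite{zhang} needs no Bernstein inequality, whether for matrices, vectors or scalars. The changed labels are controlled by the $\ell_1$ norm of the change in the filter output. After division by $\sqrt n$, this norm fluctuates by only $O(1)$ on every graph, so it is enough to estimate its mean. The margin argument is taken from the opening of the proof of Lemma~6 in~\cite{zhang}, and the sum over edges is as in~\cite{koskela}. Applying bounded differences to the norm of an independent sum is a classical idea of Yurinskii~\cite{yurinskii}, familiar for $L_1$ errors in density estimation~\cite{devroye}.

This note makes two contributions:
\begin{enumerate}
\item \textbf{An elementary proof.} We prove Theorem~3 of~\cite{zhang} in full, with no outside results beyond the inequalities of Cauchy--Schwarz and Markov.
\item \textbf{A smaller bound.} The same argument removes the $\log n$ factors and improves the dependence on the failure probability $\eta$ from $\log(1/\eta)$ to $\sqrt{\log(1/\eta)}$.
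\end{enumerate}

\section{Preliminaries and problem setup}

\subsection{Graph Convolutional Networks}

Let $G=(V,E)$ be a simple undirected graph on $V=[n]$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\R^n$. The Laplacian of $G$ is
\[
\mathbf L=\sum_{\{i,j\}\in E}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top .
\]
Fix features $\mathbf x\in\R^n$ and coefficients $h_0,h_1\in\R$. The one-layer GCN outputs
\begin{equation}\label{eq:gcn}
f(G)=\sigma\big((h_0\mathbf I+h_1\mathbf L)\mathbf x\big),
\end{equation}
where $\sigma$ acts elementwise and is $C_\sigma$-Lipschitz in the $\ell_2$ norm. Comparing inputs that differ in one entry shows that $\sigma$ is also $C_\sigma$-Lipschitz in each coordinate.

\subsection{Node classification}

The label $y_i(G)\in\{\pm1\}$ records on which side of a threshold $\tau$ the output $f_i(G)$ lies, with ties broken in any way. The minimum margin is $\gamma_{\min}:=\min_i|f_i(G)-\tau|$. For two labelings, the \emph{misclassification rate} is
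\[
R(\mathbf y,\hat{\mathbf y}):=\frac1n\,\big|\{i\in[n]:y_i\ne\hat y_i\}\big| .
\]

\section{Subsampling stability mechanism}

A \emph{subsampled graph} $\widehat G$, with Laplacian $\widehat{\mathbf L}$, keeps each edge of $G$ independently with probability $p_s\in(0,1]$. We write $q_s:=1-p_s$ for the deletion probability.

The mechanism $A_{\mathrm{samp}}$GCN of~\cite{zhang} labels many independent copies of $\widehat G$ and takes a vote. It releases the winner if a noisy version of its lead passes a threshold. The GCN enters the analysis of this mechanism through the error on a single copy of $\widehat G$, which is our subject. The statements on voting and release in~\cite{zhang} (Theorems~4 and~5) are derived there from the single-copy bound by appeal to~\cite{koskela,dwork}, and we do not revisit those derivations.

\section{Theoretical Results}

In the following statement, the inequality $R(\mathbf y,\hat{\mathbf y})\le f(p_s,\eta)$ is Theorem~3 of~\cite{zhang}, under the same hypotheses. The intermediate bound $f_0$ is what our proof produces.

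\begin{theorem}[Misclassification Rate under Edge Subsampling]\label{thm:main}
For the GCN~\eqref{eq:gcn}, suppose that $\norm{\mathbf x}_2=1$ and $\gamma_{\min}>0$. Put $\mathbf y:=\mathbf y(G)$, $\hat{\mathbf y}:=\mathbf y(\widehat G)$ and
\[
\kappa:=\frac{C_\sigma|h_1|}{\sqrt n\,\gamma_{\min}} .
\]
For all $p_s\in(0,1]$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
R(\mathbf y,\hat{\mathbf y})\le f_0(p_s,\eta)\le f(p_s,\eta),
\]
where
\begin{align*}
f_0(p_s,\eta)&:=\kappa\Big\{q_s\norm{\mathbf L}_2+\sqrt{2p_sq_s\norm{\mathbf L}_2}+\sqrt{2\log(1/\eta)}\Big\},\\
f(p_s,\eta)&:=\kappa\Big\{q_s\norm{\mathbf L}_2+\sqrt{4p_sq_s\norm{\mathbf L}_2\log(2n/\eta)}+\tfrac43\log(2n/\eta)\Big\}.
\end{align*}
\end{theorem}

\begin{remark}
As in the statement in~\cite{zhang}, the vector $\mathbf x$ is fixed before the edges are sampled. The original proof passes through a bound on $\norm{\mathbf L-\widehat{\mathbf L}}_2$, which controls all feature vectors at once. The theorem does not require that estimate, and we neither use nor recover it.
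\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

Our one concentration tool is the bounded differences inequality~\cite{mcdiarmid} for independent bits. We give its standard proof for completeness.

\begin{lemma}[Bounded differences]\label{lem:bd}
Let $Z$ be a real function of independent $\mathrm{Bernoulli}(q_s)$ variables $\xi_1,\dots,\xi_N$, and suppose that changing $\xi_k$ alone changes $Z$ by at most $c_k$. If $\sum_k c_k^2\le4$, then $\Prob\{Z>\E Z+t\}\le e^{-t^2/2}$ for all $t>0$.
\end{lemma}

\begin{proof}
The function $\psi(u):=\log\E e^{u(\xi_N-q_s)}$ satisfies $\psi(0)=\psi'(0)=0$ and $\psi''(u)=p_sq_se^u/(p_s+q_se^u)^2\le1/4$. Hence $\psi(u)\le u^2/8$ for all real $u$.

Let $Z'$ be the expectation of $Z$ over $\xi_N$ alone. Then $Z=Z'+(\xi_N-q_s)a$, where $Z'$ and $a$ depend only on $\xi_1,\dots,\xi_{N-1}$ and $|a|\le c_N$. Averaging over $\xi_N$ first gives $\E e^{tZ}\le e^{t^2c_N^2/8}\,\E e^{tZ'}$. Since $Z'$ has mean $\E Z$ and inherits the bounds $c_1,\dots,c_{N-1}$, iteration yields $\E e^{t(Z-\E Z)}\le e^{t^2\sum_kc_k^2/8}\le e^{t^2/2}$. By Markov's inequality, the probability in question is at most $e^{-t^2}e^{t^2/2}$.
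\end{proof}

For each edge $\{i,j\}$, let $\xi_{ij}$ be the indicator that it is deleted, and put $\mathbf v_{ij}:=(x_i-x_j)(\mathbf e_i-\mathbf e_j)$. Define
\[
\mathbf z:=(\mathbf L-\widehat{\mathbf L})\mathbf x=\sum_{\{i,j\}\in E}\xi_{ij}\mathbf v_{ij},
\qquad Z:=\frac{\norm{\mathbf z}_1}{\sqrt n}.
\]

\emph{Changed labels.} If $y_i\ne\hat y_i$, then $\tau$ lies between $f_i(G)$ and $f_i(\widehat G)$, so $\gamma_{\min}\le|f_i(G)-f_i(\widehat G)|\le C_\sigma|h_1|\,|z_i|$. Adding these inequalities and dividing by $n\gamma_{\min}$ gives
\begin{equation}\label{eq:flip}
R(\mathbf y,\hat{\mathbf y})\le\kappa Z .
\end{equation}

\emph{The mean of $Z$.} We have $\E\mathbf z=q_s\mathbf L\mathbf x$, and the variances of independent summands add in each coordinate. Therefore
\[
\E\norm{\mathbf z}_2^2
=q_s^2\norm{\mathbf L\mathbf x}_2^2+p_sq_s\sum_{\{i,j\}\in E}\norm{\mathbf v_{ij}}_2^2
=q_s^2\norm{\mathbf L\mathbf x}_2^2+2p_sq_s\,\mathbf x^\top\mathbf L\mathbf x .
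\]
By Cauchy--Schwarz and $\norm{\mathbf x}_2=1$,
\begin{equation}\label{eq:mean}
\E Z\le\E\norm{\mathbf z}_2\le\sqrt{\E\norm{\mathbf z}_2^2}\le q_s\norm{\mathbf L}_2+\sqrt{2p_sq_s\norm{\mathbf L}_2}.
\end{equation}

\emph{The fluctuation of $Z$.} By the triangle inequality, changing $\xi_{ij}$ changes $Z$ by at most $c_{ij}:=\norm{\mathbf v_{ij}}_1/\sqrt n=2|x_i-x_j|/\sqrt n$. Enlarging the sum over edges to a sum over all pairs gives
\begin{equation}\label{eq:key}
\sum_{\{i,j\}\in E}c_{ij}^2\le\frac4n\sum_{i<j}(x_i-x_j)^2
=\frac4n\Big(n\norm{\mathbf x}_2^2-\Big(\sum_i x_i\Big)^2\Big)\le4 .
\end{equation}
Set $t:=\sqrt{2\log(1/\eta)}$. By Lemma~\ref{lem:bd}, $Z\le\E Z+t$ with probability at least $1-\eta$. On this event, \eqref{eq:flip} and~\eqref{eq:mean} give $R(\mathbf y,\hat{\mathbf y})\le f_0(p_s,\eta)$.

Finally, $\log(2n)>1/2$, so $\log(2n/\eta)\ge(1+t^2)/2\ge\max\{1/2,\,t\}$. Each term of $f_0(p_s,\eta)$ is thus at most the corresponding term of $f(p_s,\eta)$. This proves Theorem~\ref{thm:main}.\hfill$\square$

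\begin{remark}
The use of the $\ell_1$ norm is what makes Lemma~\ref{lem:bd} sufficient. An edge affects only two coordinates, so the bound on its influence on $Z$ carries the factor $1/\sqrt n$ needed in~\eqref{eq:key}. The same argument for $\norm{\mathbf z}_2$ gives a deviation of $\sqrt{\norm{\mathbf L}_2\log(1/\eta)}$. This lacks the factor $p_sq_s$ under the root, and it is too large for the theorem when $p_sq_s$ is small and $\norm{\mathbf L}_2$ is large.
\end{remark}

\section{Conclusion}

The misclassification bound of~\cite{zhang} follows from a second moment and the bounded differences inequality. The graph and the subsampling probability enter our bound through the margin and the mean of one scalar random variable, whose fluctuations are bounded uniformly over all graphs and all $p_s$. This removes matrix concentration from the proof and the $\log n$ factors from the result.

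\end{document}
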